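# When Learned Kernels Are an Optimal Defense for Two-Sample Tests: A Sharp Threshold in the Attack Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2022) showed that small adversarial perturbations break non-parametric two-sample tests (TSTs), and proposed learning a robust kernel as a defense. We determine when learned kernels can match every other defense. As in their model, training data are clean and a white-box attacker perturbs the test samples under the alternative. Suppose that an arbitrary TST withstands $\ell_\infty$ budgets $a$ and $b$ on the two samples. If $a'+b'\le\max\{a,b\}$, then an MMD permutation test with a learned kernel withstands budgets $a'$ and $b'$ on the same alternatives. It has the same error bound and needs only a universal constant factor more samples. If $a'+b'>\max\{a,b\}$, there are high-dimensional problems that a TST solves with $n$ samples, on which one attack defeats every learned-kernel permutation test with up to $2^{n/4}$ samples. Learned kernels therefore lose no robustness when one sample is attacked. When both are attacked equally, they lose exactly a factor of two in budget in the worst case. The results concern sample size, and our kernel learner is not computationally efficient.

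## 1. Introduction

A TST decides whether two samples share a distribution. Many successful TSTs learn a kernel on training data and then evaluate the maximum mean discrepancy (MMD) on test data (Gretton et al., 2012; Liu et al., 2020). Xu et al. (2022) found that small perturbations of one test sample destroy the power of such tests. They proposed training the kernel adversarially, which worked well on some datasets and poorly on others.

It remained open whether a robust kernel is the right object to look for. A general TST can inspect any joint feature of its input, including traces left by the attack. A kernel test commits to a single quadratic statistic, and the attacker sees that statistic before acting. We show that the cost of this commitment has a sharp threshold. Write $(a,b)$ for the $\ell_\infty$ budgets on the two test samples. Section 2 defines the other terms.

**Theorem 1.** *Fix $a,b,a',b'\ge0$. The following statement holds if and only if*
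$$a'+b'\le\max\{a,b\}.$$
*There is a constant $C$, independent of the dimension, such that for every $\delta\in(0,1/3]$ and every TST $\mathcal J$ with sample sizes $(n_{\rm tr},n_{\rm te})$, some kernel test with sample sizes at most $(C(n_{\rm tr}+n_{\rm te}),\,Cn_{\rm te})$ $\delta$-defends at budgets $(a',b')$ every pair of distributions that $\mathcal J$ $\delta$-defends at budgets $(a,b)$.*

First, we construct an attack that proves necessity (Section 3). Above the threshold, the required overhead can be exponential, even for ensembles of kernels. The construction uses a game of the kind found in Bell inequalities.

Second, we construct a defense that proves sufficiency (Section 4). It converts any robust TST into a learner for a rank-one kernel, with no assumption on the distributions. For attacks on one sample, it also covers sparse and Wasserstein-type budgets.

Lastly, we deduce a dichotomy for attacks on one sample over a finite domain (Section 4.3). Either a learned kernel defends a given family of alternatives, or a single TST-agnostic attack defeats all tests of comparable sample size.

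## 2. Non-Parametric Two-Sample Tests

This section fixes the model. Earlier work is discussed in Appendix C.

### 2.1 Problem Formulation

Let $\mathbb P,\mathbb Q$ be distributions on $\mathcal X\subseteq\mathbb R^d$. A TST with sample sizes $(n_{\rm tr},n_{\rm te})$ is a map $\mathcal J(D;S_{\mathbb P},S_{\mathbb Q})\in\{0,1\}$, where $1$ means rejection. The argument $D$ consists of the test's random coins and $n_{\rm tr}\ge0$ clean training points from each distribution. The test samples are $S_{\mathbb P}=(x_i)_{i\le n_{\rm te}}$ and $S_{\mathbb Q}=(y_i)_{i\le n_{\rm te}}$. All clean points are independent.

The TST has **level** $\alpha$ if, for all fixed training data, it rejects with probability at most $\alpha$ whenever the two test samples are drawn from a common distribution.

An attack at **budgets** $(a,b)$ replaces the test points by points satisfying $\|\tilde x_i-x_i\|_\infty\le a$ and $\|\tilde y_i-y_i\|_\infty\le b$. The **robust power** at $(\mathbb P,\mathbb Q)$ is
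$$\Pr\big[\mathcal J(D;\tilde S_{\mathbb P},\tilde S_{\mathbb Q})=1\text{ for every admissible attack}\big].$$
Thus the attacker may use all the data and all the coins. We say that $\mathcal J$ **$\delta$-defends** $(\mathbb P,\mathbb Q)$ if it has level $\delta$ and robust power at least $1-\delta$. Xu et al. (2022) study budgets $(0,\epsilon)$.

We assume that the infima over attacks taken below are measurable. This is automatic for countable $\mathcal X$.

### 2.2 Test Statistics

For samples of size $m$, we use the estimator
$$\widehat{\rm MMD}^2(k)=\frac1{m(m-1)}\sum_{i\ne j}\big[k(x_i,x_j)+k(y_i,y_j)-k(x_i,y_j)-k(x_j,y_i)\big].\tag{1}$$
Its permutation $p$-value is the fraction of orderings of the pooled sample for which (1) is at least the observed value. A **kernel test** of level $\alpha$ computes a kernel $k$ from $D$ and rejects when this $p$-value is at most $\alpha$.

Our attack applies to a larger class. An **$m$-kernel ensemble** of level $\alpha$ chooses $m$ kernels and $m$ thresholds as arbitrary functions of $D$ and the unordered pooled test sample. It rejects when one of the $m$ statistics exceeds its threshold. It must reject at most an $\alpha$ fraction of the orderings of the pooled sample. Every kernel test is such an ensemble with $m=1$.

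## 3. Adversarial Attacks Against All Kernel Tests

We first state the limitation of kernel tests, and then describe the distributions and the attack that establish it.

### 3.1 Theoretical Analysis

**Theorem 2.** *Suppose $a'+b'>\max\{a,b\}$. For all integers $n\ge100$ and $N_0\ge0$, there are a dimension $d$ and a finite family of pairs of distributions on $\mathbb R^d$ with the following properties.*

1. *A TST with sample sizes $(0,n)$ $2^{-n/2}$-defends every pair in the family at budgets $(a,b)$.*
2. *There are a prior on the family and one randomized attack at budgets $(a',b')$ under which every level-$\alpha$ $m$-kernel ensemble with*
$$n_{\rm tr}\le N_0,\qquad n_{\rm te}\le2^{n/4},\qquad m\le2^{n/4}$$
*has average power at most $\alpha+0.01$.*

Appendix B.1 contains the proof.

**Remark 1.** Take $(a,b)=(\epsilon,\epsilon)$ and $(a',b')=(0.51\epsilon,0.51\epsilon)$. Kernel tests then fail although they face a weaker attacker and receive exponentially more data. The dimension grows with $n$ and $N_0$. The attack knows the pair of distributions but uses no information about the kernels.

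### 3.2 Generation of Adversarial Pairs

**A game.** Put $J=2^n$, and let $\mathbb F$ be the field with $q=16^n$ elements. Choose distinct elements $t_s\in\mathbb F$ for $s\in\{0,1\}^{2n}$. Let $\mathcal U$ be the space of polynomials over $\mathbb F$ of degree less than $J$.

A *strategy* is a tuple $w=(w_i^0,w_i^1)_{i\le2n}\in\mathcal U^{4n}$. Given a target $\beta:\{0,1\}^{2n}\to\mathbb F$, the strategy *wins at* $s$ if
$$\sum_{i=1}^{2n}w_i^{s_i}(t_s)=\beta(s).\tag{2}$$

**Lemma 1.** *There is a target $\beta$ with the following properties.*

1. *Every strategy wins at no more than $8nJ$ inputs.*
2. *Let $V$ be a set of at most $J$ inputs, and let $s\in V$. Every tuple $(w_i^{s_i})_i$ satisfying (2) has the same positive number of extensions to a strategy that wins on all of $V$.*

We fix this $\beta$.

**The distributions.** Put $\rho=a'+b'$ and $M=2^{n+1}(N_0+2^n)^2$. A parameter $\theta=(\sigma,u)$ consists of:

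- a vector $\sigma\in\{0,1\}^M$ with $M/2$ ones;
- for each $2n$-subset $I\subset[M]$, polynomials $(u_{j,I})_{j\in I}$ in $\mathcal U$ such that
$$\sum_{j\in I}u_{j,I}(t_{\sigma_I})=\beta(\sigma_I).\tag{3}$$

Here $\sigma_I$ lists the coordinates in $I$ in increasing order. Write $u_j=(u_{j,I})_{I\ni j}$. Since $q$ is a power of two, we can encode such tuples bijectively as sign vectors $\langle u_j\rangle\in\{\pm1\}^{d_0}$. With $e_j$ the $j$th unit vector of $\mathbb R^M$, define points of $\mathbb R^{M+2d_0}$ by
$$z_j=\begin{cases}(2\rho e_j,\ \rho\langle u_j\rangle,\ 0)&\text{if }\sigma_j=0,\\ (2\rho e_j,\ 0,\ \rho\langle u_j\rangle)&\text{if }\sigma_j=1.\end{cases}$$
Let $\mathbb P_\theta$ and $\mathbb Q_\theta$ be uniform on the points with $\sigma_j=0$ and $\sigma_j=1$, respectively. The prior draws $\sigma$ uniformly and then draws $u$ uniformly subject to (3).

### 3.3 A Kernel-Agnostic Attack

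The attack hides the true ordering of the pooled sample among $J$ random orderings. It does nothing if two test points have the same index. Otherwise, let $A$ be the set of test indices. Each ordering $\pi$ of $A$ defines a vector $\sigma^\pi$. This vector equals $0$ on the first half of the ordering, $1$ on the second half, and $\sigma$ outside $A$.

**Algorithm 1 (Line-up attack).**

1. Draw $\kappa$ uniformly from $[J]$. Let $\pi_\kappa$ be the true ordering, and draw the other orderings $\pi_l$ independently and uniformly.
2. For each $I$, put $V_I=\{\sigma_I^{\pi_l}:l\in[J]\}$. Independently over $I$, draw a uniform strategy $(w^0_{j,I},w^1_{j,I})_{j\in I}$ among those that win on $V_I$ and satisfy $w_{j,I}^{\sigma_j}=u_{j,I}$.
3. With $w_j^\ell=(w^\ell_{j,I})_{I\ni j}$, replace each test point $z_j$ by
$$\tilde z_j=(2\rho e_j,\ b'\langle w_j^0\rangle,\ a'\langle w_j^1\rangle).$$

Step 2 is possible by Lemma 1. Since $\rho=a'+b'$, points from $\mathbb P_\theta$ move by $a'$ and points from $\mathbb Q_\theta$ move by $b'$.

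**Remark 2.** Any attack with both budgets below $\rho$ leaves a pooled sample that encodes a strategy winning at the true labels. Few labelings win, so a general TST can reject. However, the attacker can make $J$ random labelings win simultaneously, and this is enough to fool quadratic statistics.

## 4. Defending Non-Parametric TSTs

We now show that learned kernels match every other defense at or below the threshold.

### 4.1 Theoretical Analysis

A **cost** is a function $c:\mathcal X^2\to[0,\infty]$ with $c(y,y)=0$. A **$c$-attack** leaves $S_{\mathbb P}$ unchanged and satisfies $\sum_ic(y_i,\tilde y_i)\le1$.

Budgets $(0,\epsilon)$ correspond to the cost that is $0$ on the $\epsilon$-ball and $\infty$ outside it. The cost $\mathbb 1\{y\ne y'\}/r$ permits $r$ arbitrary replacements. Multiples of powers of a norm give Wasserstein-type budgets.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1/3]$, and let $\mathcal J$ be any TST with sample sizes $(n_{\rm tr},n_{\rm te})$.*

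1. *For every cost $c$, some kernel test $\delta$-defends against $c$-attacks every pair that $\mathcal J$ $\delta$-defends against $c$-attacks.*
2. *If $a'+b'\le\max\{a,b\}$, some kernel test $\delta$-defends at budgets $(a',b')$ every pair that $\mathcal J$ $\delta$-defends at budgets $(a,b)$.*

*In both cases, the kernel has the form $k(z,z')=h(z)h(z')$ with $h$ bounded, and the sample sizes are at most $(C(n_{\rm tr}+n_{\rm te}),\,Cn_{\rm te})$.*

Appendices B.2–B.4 contain the proof. Theorem 1 is deduced in Appendix B.4.

**Remark 3.** The constant does not depend on $\delta$, the dimension or the attack model. The learner does not know $\mathbb P$, $\mathbb Q$ or which pairs $\mathcal J$ defends. Part 1 preserves an $\ell_\infty$ radius exactly. For sparse attacks, it preserves the number of replacements, so their fraction decreases by a constant factor.

### 4.2 Adversarially Learning a Kernel from a Test

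The learner gradually replaces a sample from $\mathbb P$ by an attackable sample from $\mathbb Q$. The value $h(z)$ measures the influence of inserting $z$ along this path.

**Preparation.** Put $L=\log(1/\delta)$ and
$$K=6400L,\quad B=128001,\quad n=Bn_{\rm te},\quad N=384n,\quad p=\tfrac1{48},\quad\lambda=\tfrac1{1280}.$$
Take the majority vote of $B$ independent copies of $\mathcal J$. Using clean data, fix its training samples, its coins and its first test sample, and call these $\omega$. The vote is then a function $\phi_\omega:\mathcal X^n\to\{0,1\}$ of the second test sample.

**A potential.** A *marked point* is a pair $\zeta=(z,\ell)$. It is *frozen* if $\ell=-1$ and *movable* if $\ell=+1$. For an $n$-tuple $\tau$ of marked points, define
$$v(\tau)=\inf\{\phi_\omega(\text{relocated tuple})+\text{total cost}\}\in[0,1],$$
where only movable points may be relocated.

Given a finite multiset $T$ of marked points, retain each point independently with probability $1/2$. Let $\tau$ be a uniform ordered $n$-tuple drawn without replacement from the retained points. If fewer than $n$ remain, set $v(\tau)=0$. Define
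$$W(T)=\big(\mathbb E\,e^{-Kv(\tau)}\big)^{-1}\in[1,e^K].$$

**Influences.** For a marked multiset $S$ and $t\in[0,1]$, let $S^{(t)}$ independently retain each movable point with probability $pt$ and each frozen point with probability $p(1-t)$. Define
$$F_t(S)=\mathbb E\,W(S^{(t)}),\qquad r_t(S,\zeta)=\frac{\mathbb E\,W(S^{(t)}+\zeta)}{F_t(S)}-1,$$
$$h_S(z)=\lambda\int_0^1r_t\big(S,(z,-1)\big)\,dt.$$
These expectations are over subsampling only, so they are functions of the training data.

**Algorithm 2 (Learning a robust kernel).**

1. Form $\omega$.
2. Draw $\zeta_1,\dots,\zeta_{2N}$ independently. With equal probability, each is a frozen point from $\mathbb P$ or a movable point from $\mathbb Q$. Let $S_m$ consist of the first $m$ points.
3. Output $k(z,z')=h(z)h(z')$, where $h=\frac1N\sum_{m=N+1}^{2N}h_{S_{m-1}}$.

To describe the guarantee, define the **robust margin** of a function $f:\mathcal X\to[-\lambda,\lambda]$ by
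$$\mu\big(f,(x,-1)\big)=-f(x),\qquad\mu\big(f,(y,+1)\big)=\inf_{y'}\{f(y')+2\lambda K\,c(y,y')\}.$$
Let $\psi_j(u)=u-ju^2$. Define the **gain** $G(f)=\mathbb E\,\psi_2(\mu(f,\zeta))$, with $\zeta$ distributed as in Step 2.

**Proposition 1.** *If $\delta\le1/3$ and $\mathcal J$ $\delta$-defends $(\mathbb P,\mathbb Q)$ against $c$-attacks, then $|h|\le\lambda$, and $G(h)\ge10L/N$ with probability at least $1-\delta/2$.*

**Remark 4.** This bounds the population version of the max-min criterion of Xu et al. (2022). Consider budgets $(0,\epsilon)$, and let $\tilde{\mathbb Q}$ arise by moving each point of $\mathbb Q$ by at most $\epsilon$. Put $\Delta=\mathbb E_{\tilde{\mathbb Q}}h-\mathbb E_{\mathbb P}h$ and $V=\mathbb E_{\tilde{\mathbb Q}}h^2+\mathbb E_{\mathbb P}h^2$. On the event in Proposition 1,
$$\Delta\ge2G(h)+2V\ge4\sqrt{G(h)V}.$$
For our kernel, ${\rm MMD}^2=\Delta^2$, and the asymptotic variance $\sigma^2_{\mathcal H_1}$ of (1) is at most $4\Delta^2V$. Hence
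$$\inf_{\tilde{\mathbb Q}}{\rm MMD}^2/\sigma_{\mathcal H_1}\ \ge\ 2\sqrt{G(h)}\ =\ \Omega\big(\sqrt{L/n_{\rm te}}\big).$$

### 4.3 A Robust Kernel or a TST-Agnostic Attack

**Corollary 1.** *There is a universal constant $C'$ with the following property. Let $\mathcal X$ be finite. For every family of pairs, cost $c$, integer $n\ge1$ and $\eta\in(0,1)$, at least one of the following holds.*

1. *A kernel test with both sample sizes at most $C'n/\eta^2$ $0.05$-defends every pair in the family against $c$-attacks.*
2. *There are a prior on the family and one randomized $c$-attack under which, for every $\alpha$, every level-$\alpha$ TST with sample sizes $(n,n)$ has average power at most $\alpha+\eta$.*

Appendix B.5 contains the proof. The attack in part 2 may use the distributions and the clean data, but it does not depend on the test.

## 5. Conclusions

With clean training data and attacks on one test sample, learning a kernel is a sample-optimal defense up to a universal constant. When both samples can be attacked, learned kernels are guaranteed to inherit only the larger of the two budgets, shared between the samples. Asking for more can have an exponential cost.

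Our constants are large, and Algorithm 2 solves attack problems exactly. We do not show that gradient training finds a comparable kernel. Type I error is controlled on clean null data, and the counterexample has very high dimension. Efficient learners, and the threshold in a fixed dimension, remain open.

## References

Acharya, J., Sun, Z., and Zhang, H. Robust testing and estimation under manipulation attacks. *ICML*, 2021.

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A., and Narayanan, S. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

Cheng, X. and Cloninger, A. Classification logit two-sample testing by neural networks. arXiv:1909.11298, 2019.

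Clauser, J. F., Horne, M. A., Shimony, A., and Holt, R. A. Proposed experiment to test local hidden-variable theories. *Physical Review Letters*, 1969.

Gerber, P. R., Han, Y., and Polyanskiy, Y. Minimax optimal testing by classification. *COLT*, 2023.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 2012.

Impagliazzo, R., Moore, C., and Russell, A. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

Kothari, P. K. and Livni, R. Improper learning by refuting. *ITCS*, 2018.

Kübler, J. M., Jitkrittum, W., Schölkopf, B., and Muandet, K. A witness two-sample test. *AISTATS*, 2022.

Liu, F., Xu, W., Lu, J., Zhang, G., Gretton, A., and Sutherland, D. J. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

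Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning: A generic minimax optimal learner and characterization. *NeurIPS*, 2022.

Popescu, S. and Rohrlich, D. Quantum nonlocality as an axiom. *Foundations of Physics*, 1994.

Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

Schrab, A. and Kim, I. Robust kernel hypothesis testing under data corruption. *AISTATS*, 2025.

Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

Vadhan, S. On learning vs. refutation. *COLT*, 2017.

Xu, X., Zhang, J., Liu, F., Sugiyama, M., and Kankanhalli, M. Adversarial attack and defense for non-parametric two-sample tests. *ICML*, 2022.

Yao, A. C. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A. Notation Table

| Notation | Meaning |
|---|---|
| $(a,b)$, $(a',b')$ | Budgets faced by the general TST and by the kernel test |
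| $c$ | Cost of moving one point |
| $J$, $M$ | Number of orderings in the line-up and number of indices |
| $\sigma$, $u$, $w$ | Hidden labels, clean polynomials and strategies |
| $W$, $F_t$, $r_t$ | Potential, subsampled potential and influence |
| $\mu$, $G$ | Robust margin and gain |
| $\psi_j(u)$ | $u-ju^2$ |

## B. Theoretical Analysis

### B.1 Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Draw the values $\beta(s)$ independently and uniformly, and put $R=8nJ+1$. A fixed strategy wins on a fixed set of $R$ inputs with probability $q^{-R}$. There are $q^{4nJ}$ strategies and at most $4^{nR}=q^{R/2}$ such sets. Part 1 therefore fails with probability at most $q^{4nJ-R/2}=q^{-1/2}<1$.

Part 2 holds for every $\beta$. The free variables are the polynomials $w_i^{1-s_i}$. Winning on $V\setminus\{s\}$ prescribes the value of the linear map
$$(w_i^{1-s_i})_i\ \longmapsto\ \Big(\sum_{i:\,v_i\ne s_i}w_i^{1-s_i}(t_v)\Big)_{v\in V\setminus\{s\}}.$$
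Given $v\in V\setminus\{s\}$, choose $i$ with $v_i\ne s_i$. By interpolation, choose $w_i^{1-s_i}$ equal to $1$ at $t_v$ and $0$ at the other evaluation points of $V$. Set the other free polynomials to zero. The image is the unit vector at $v$. Thus the map is surjective, and its fibers have equal positive size. ∎

**Proof of Theorem 2, part 1.** Define a test on arbitrary points of $\mathbb R^{M+2d_0}$ as follows.

A point has index $j$ if, among its first $M$ coordinates, the $j$th is the only one exceeding $\rho$. Accept unless the $2n$ points have well-defined, distinct indices. Otherwise, let $I$ be their index set.

For the point with index $j$, decode the signs of its second and third blocks as $w_j^0$ and $w_j^1$, treating zero as positive. Their $I$-components form a strategy. Let $s$ record which sample contains each index. Reject if the strategy wins at $s$.

The strategy depends only on the unordered pooled sample. Under the null, conditionally on that sample, $s$ is uniform among the balanced vectors. By Lemma 1, the level is at most
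$$8nJ\Big/\binom{2n}{n}\le8n(2n+1)2^{-n}\le2^{-n/2}.$$

Under $(\mathbb P_\theta,\mathbb Q_\theta)$, the indices are distinct except with probability at most $2n^2/M\le2^{-n}$. Since $\max\{a,b\}<\rho$, every attack preserves each index and the signs of the block containing $\rho\langle u_j\rangle$. Consequently $s=\sigma_I$ and $w_{j,I}^{\sigma_j}=u_{j,I}$. The test rejects by (3). ∎

**Proof of Theorem 2, part 2.** The training and test indices are all distinct except with probability at most $2(N_0+2^n)^2/M=2^{-n}$. Distinctness is independent of $\theta$, and we condition on it.

*The true ordering is hidden.* Let $Z$ consist of the training indices, the set $A$ and the restriction of $\sigma$ to the complement of $A$. The joint law of $\sigma$ and the sampled indices is uniform over consistent configurations. Given $Z$, these configurations correspond bijectively to orderings of $A$. Hence, given $Z$, the orderings $\pi_1,\dots,\pi_J$ are independent and uniform, and $\kappa$ is uniform and independent of them.

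Now condition on $(Z,\pi_1,\dots,\pi_J,\kappa)$. The tuples $(u_{j,I})_{j\in I}$ are independent over $I$ and uniform subject to (3). By part 2 of Lemma 1, the strategies drawn in Algorithm 1 are independent over $I$, and each is uniform among *all* strategies that win on $V_I$. This law does not depend on $\kappa$. Therefore $\kappa$ remains uniform given
$$Z'=(Z,\pi_1,\dots,\pi_J,w,\text{the test's coins}).$$

The attacked pooled sample is a function of $Z'$. So are the training points, because their labels belong to $Z$ and $u_j=w_j^{\sigma_j}$. Thus $Z'$ determines the set $\mathcal R$ of orderings that the ensemble rejects, and
$$\Pr[\text{reject}]=\mathbb E\,\frac1J\sum_{l=1}^J\mathbb 1\{\pi_l\in\mathcal R\}.\tag{4}$$

*Quadratic statistics cannot recognize the line-up.* Identify $A$ with $[2n_{\rm te}]$ in increasing order. The statistic (1) is linear in the $\binom{2n_{\rm te}}2$ off-diagonal kernel values, with coefficients depending only on the ordering. Sets of orderings on which it exceeds a threshold therefore belong to a fixed class of VC dimension at most $\binom{2n_{\rm te}}2+1\le2n_{\rm te}^2$. By Sauer's lemma, unions of $m$ such sets have at most $(J+1)^{2mn_{\rm te}^2}$ traces on any $J$ orderings.

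We use the standard consequence of symmetrization and Massart's lemma (Mohri et al., 2018, Chapter 3). If a class has at most $\Pi$ traces on any $J$ points, then for $J$ i.i.d. points the expected supremum of empirical minus true probability is at most $2\sqrt{2\log(\Pi)/J}$.

The set $\mathcal R$ contains at most an $\alpha$ fraction of all orderings. Hence (4) is at most
$$\alpha+4\sqrt{mn_{\rm te}^2\log(J+1)/J}\le\alpha+4\sqrt n\,2^{-n/8}.$$
Finally, $4\sqrt n\,2^{-n/8}+2^{-n}<0.01$ for $n\ge100$. ∎

### B.2 A Robust Leave-One-Out Inequality

Appendices B.2–B.4 use the notation of Section 4.2. On $[-\lambda,\lambda]$, the functions $\psi_1,\dots,\psi_4$ are increasing, concave and $2$-Lipschitz. Since $e^x\le1+x+0.6x^2$ for $|x|\le0.1$, we also have
$$e^{-\psi_j(u)}\le1-\psi_{j+1}(u),\qquad e^{\psi_{j+1}(u)}\le1+\psi_j(u)\qquad(|u|\le\lambda,\ 1\le j\le3).\tag{5}$$

The potential has two properties:
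$$W(T+\zeta)\le2W(T),\qquad W\big(T+(y,+1)\big)\le e^{Kc(y,y')}\,W\big(T+(y',-1)\big).\tag{6}$$
The first holds because $\zeta$ is discarded with probability $1/2$. For the second, one option in the infimum defining $v$ is to move $y$ to $y'$ and optimize over the other movable points. So $v$ with a movable $y$ is at most $c(y,y')$ plus $v$ with a frozen $y'$.

The first property gives $r_t\in(-1,1]$. Hence $h_S$ and its margins lie in $[-\lambda,\lambda]$. The second property and $e^{-x}\ge1-x$ give
$$r_t\big(S,(y',-1)\big)\ge r_t\big(S,(y,+1)\big)-2Kc(y,y').$$
It follows that every marked point $\zeta=(z,\ell)$ satisfies
$$\mu(h_S,\zeta)\ge\ell\lambda\int_0^1r_t(S,\zeta)\,dt.\tag{7}$$

**Lemma 2.** *For every $\omega$ and every marked multiset $S=\{\zeta_1,\dots,\zeta_m\}$,*
$$\sum_{i=1}^m\psi_4\big(\mu(h_{S-\zeta_i},\zeta_i)\big)\ge\frac3{80}\Big(\log\frac{F_1(S)}{F_0(S)}-\frac K4\Big).$$

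**Proof.** Fix $t\in(0,1)$. Let $p_i$ be the retention probability of $\zeta_i=(z_i,\ell_i)$, and put $r_i=r_t(S-\zeta_i,\zeta_i)$. Conditioning on whether $\zeta_i$ is retained gives $F_t(S)=F_t(S-\zeta_i)(1+p_ir_i)$. The quantity $F_t(S)$ is multilinear in the $p_i$, and $dp_i/dt=p\ell_i$. Hence
$$\frac d{dt}\log F_t(S)=p\sum_i\frac{\ell_ir_i}{1+p_ir_i}.\tag{8}$$

Tilt the law of the retained set by the density $W/F_t(S)$. This density is at most $e^K$, so the relative entropy of the tilted law is at most $K$. The tilted law retains $\zeta_i$ with probability
$$q_i=\frac{p_i(1+r_i)}{1+p_ir_i}\le2p_i,\qquad\text{and}\qquad q_i-p_i=\frac{p_i(1-p_i)r_i}{1+p_ir_i}.$$
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Moreover,
$${\rm kl}(q_i\|p_i)\ge\frac{(q_i-p_i)^2}{2\max\{p_i,q_i\}}\ge\frac{p_ir_i^2}{5}.$$
Therefore
$$\sum_ip_ir_i^2\le5K.\tag{9}$$

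Since $|r_i-r_i/(1+p_ir_i)|\le p_ir_i^2/(1-p)$, equations (8) and (9) yield
$$\sum_i\ell_ir_i\ge\frac1p\frac d{dt}\log F_t(S)-6K,\qquad\sum_ir_i^2\le\frac{5K}{p\min\{t,1-t\}}.$$
Put $u_i=\ell_i\lambda\int_0^1r_i\,dt$. Integrate the first inequality. For the second, use Minkowski's inequality and $\int_0^1\min\{t,1-t\}^{-1/2}dt=2\sqrt2$. We obtain
$$\sum_iu_i\ge\frac\lambda p\log\frac{F_1(S)}{F_0(S)}-6\lambda K,\qquad\sum_iu_i^2\le\frac{40\lambda^2K}p.$$
As $\lambda/p=3/80$ and $6p=160\lambda=1/8$, the claimed bound holds for $\sum_i\psi_4(u_i)$. Equation (7) and the monotonicity of $\psi_4$ complete the proof. ∎

### B.3 Proof of Proposition 1

**Amplification.** The law $\mathbb P^{n_{\rm te}}\times\mathbb Q^{n_{\rm te}}$ is dominated by $4^{n_{\rm te}}$ times the null law with common distribution $(\mathbb P+\mathbb Q)/2$. Thus $1-\delta\le4^{n_{\rm te}}\delta$. This gives $L\le2n_{\rm te}$ and hence $K\le n/10$.

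An attack of total cost at most one costs at most one on each block of the majority vote. By Chernoff's bound, both the level and the robust type II error of the vote are at most
$$(4\delta(1-\delta))^{B/2}\le\delta^{B/20}\le e^{-K}.$$
Here we used $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$.

**The endpoints.** Fix $m>N$, and take expectations over the training data as well.

At $t=0$, the tuple $\tau$, when it exists, consists of independent frozen points from $\mathbb P$. Then $v(\tau)=\phi_\omega(\tau)$. Jensen's inequality gives
$$\mathbb EF_0(S_m)\le\mathbb Ee^{Kv(\tau)}\le1+e^Ke^{-K}=2.$$

At $t=1$, the number of points surviving both subsampling steps is ${\rm Bin}(m,p/4)$, whose mean is at least $2n$. This number is below $n$ with probability at most $e^{-n/4}\le e^{-K}$. Otherwise, $\tau$ consists of independent movable points from $\mathbb Q$. Whenever the vote rejects every $c$-attack on $\tau$, we have $v(\tau)=1$. Jensen's inequality gives
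$$\mathbb E[1/F_1(S_m)]\le\mathbb Ee^{-Kv(\tau)}\le3e^{-K}.$$

All sums below run over $N<m\le2N$. Put
$$\Lambda_m=\log\frac{F_1(S_m)}{F_0(S_m)},\qquad H=\sum_m\frac1m\ge\frac12,\qquad\bar\Lambda=\frac1H\sum_m\frac{\Lambda_m}m.$$
Cauchy–Schwarz gives $\mathbb Ee^{-\Lambda_m/2}\le\sqrt6\,e^{-K/2}$. By convexity, the same bound holds for $\bar\Lambda$. Hence $\bar\Lambda\ge K/2$ except with probability $\sqrt6\,e^{-K/4}$. On this event, Lemma 2 gives
$$\sum_mR_m\ge\frac{3K}{640}=30L,\qquad\text{where }R_m=\frac1m\sum_{i\le m}\psi_4\big(\mu(h_{S_m-\zeta_i},\zeta_i)\big).\tag{10}$$

**From leave-one-out gain to population gain.** This step adapts the suffix-averaging argument of Aden-Ali et al. (2023). Put $U_m=\mu(h_{S_{m-1}},\zeta_m)$.

Let $\mathcal G_m$ be generated by $\omega$, the unordered multiset $S_m$ and $\zeta_{m+1},\dots,\zeta_{2N}$. Given $\mathcal G_m$, the point $\zeta_m$ is uniform in $S_m$. By (5),
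$$\mathbb E[e^{-\psi_3(U_m)}\mid\mathcal G_m]\le1-R_m\le e^{-R_m}.$$
The fields $\mathcal G_m$ increase as $m$ decreases. Also, $R_m$ is $\mathcal G_m$-measurable and $U_m$ is $\mathcal G_{m-1}$-measurable. Iterated conditioning gives
$$\mathbb E\exp\sum_m\big(R_m-\psi_3(U_m)\big)\le1.$$
Conditioning instead on $\omega,\zeta_1,\dots,\zeta_{m-1}$ and using the second inequality in (5) gives
$$\mathbb E\exp\sum_m\big(\psi_3(U_m)-G(h_{S_{m-1}})\big)\le1.$$
By Markov's inequality, each exponent exceeds $10L$ with probability at most $\delta^{10}$. Together with (10), this shows that $\sum_mG(h_{S_{m-1}})\ge10L$, except with probability at most
$$2\delta^{10}+\sqrt6\,\delta^{1600}\le\delta/2.$$

The margin $\mu(f,\zeta)$ is concave in $f$, and $\psi_2$ is increasing and concave. Thus $G$ is concave, and $G(h)\ge10L/N$. ∎

### B.4 Proofs of Theorems 3 and 1

**Lemma 3.** *Let $k(z,z')=f(z)f(z')$, and consider samples of size $m\ge2$ with*
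$$\Gamma=\sum_{i=1}^m\big[\psi_1(-f(x_i))+\psi_1(f(y_i))\big]\ge1.$$
*The permutation $p$-value of (1) is at most $2e^{1/2-\Gamma}$.*

**Proof.** Put $d_i=f(y_i)-f(x_i)$ and $V=\sum_i(f(x_i)^2+f(y_i)^2)$. Then $\sum_id_i=\Gamma+V$, so $V>0$. Also $\sum_id_i^2\le2V$. Hence
$$m(m-1)\widehat{\rm MMD}^2=\Big(\sum_id_i\Big)^2-\sum_id_i^2\ge(4\Gamma-2)V.$$
For a random ordering with differences $d_i'$, the corresponding quantity is at most $(\sum_id_i')^2$. Given the unordered pairs, the $d_i'$ have independent symmetric signs and satisfy $\sum_i(d_i')^2\le2V$. Hoeffding's inequality bounds the $p$-value by $2\exp(-(4\Gamma-2)V/(4V))$. ∎

**Proof of Theorem 3, part 1.** Run Algorithm 2, and apply the level-$\delta$ permutation test to $2N$ fresh points from each distribution. Training uses at most $Bn_{\rm tr}+n+2N$ points from each distribution. Both sample sizes are as claimed.

Condition on training data for which $G(h)\ge10L/N$. Let $\Gamma_0$ be the sum of $\psi_1(\mu(h,\zeta))$ over the clean test points, with the $x_i$ frozen and the $y_i$ movable. Independence and (5) give
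$$\mathbb Ee^{-\Gamma_0}\le e^{-4NG(h)}\le e^{-40L}.$$
So $\Gamma_0\ge30L$ except with probability $\delta^{10}$.

Every $c$-attack satisfies
$$h(\tilde y_i)\ge\mu\big(h,(y_i,+1)\big)-2\lambda K\,c(y_i,\tilde y_i).$$
Since $\psi_1$ is increasing and $2$-Lipschitz, every attacked pair has
$$\Gamma\ge\Gamma_0-4\lambda K=\Gamma_0-20L\ge10L.$$
By Lemma 3, its $p$-value is at most $2e^{1/2}\delta^{10}\le\delta$. The total failure probability is at most $\delta/2+\delta^{10}\le\delta$. ∎

**Proof of Theorem 3, part 2.** The statistic (1) is symmetric in the two samples, so we may assume $b=\max\{a,b\}$. Every pair defended at $(a,b)$ is also defended at $(0,b)$. Learn $h$ with the cost corresponding to $(0,b)$, and use the kernel $f(z)f(z')$, where
$$f(z)=\inf\{h(z'):z'\in\mathcal X,\ \|z'-z\|_\infty\le a'\}.$$
If $\|\tilde x-x\|_\infty\le a'$, then $f(\tilde x)\le h(x)$. If $\|\tilde y-y\|_\infty\le b'$, then $a'+b'\le b$ gives $f(\tilde y)\ge\mu(h,(y,+1))$. Thus every attack at budgets $(a',b')$ has $\Gamma\ge\Gamma_0$, and the preceding proof applies. ∎

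**Proof of Theorem 1.** Sufficiency is part 2 of Theorem 3. For necessity, suppose $a'+b'>\max\{a,b\}$ and that a constant $C$ works. Choose $n\ge100$ with $Cn\le2^{n/4}$, and apply Theorem 2 with $N_0=\lceil Cn\rceil$. Its TST $(1/3)$-defends the whole family. Every permitted kernel test of level $1/3$ has robust power at most $1/3+0.01<2/3$ at some pair in the family. This is a contradiction. ∎

### B.5 Proof of Corollary 1

Consider pairs $(f,\alpha)$, where $\alpha\in[0,1]$ and $f$ is the rejection probability, as a function of the training and test data, of a level-$\alpha$ TST with sample sizes $(n,n)$. Since $\mathcal X$ is finite, these pairs form a compact convex set.

Finitely supported priors and randomized attacks generate a convex set of laws $\nu$ for the training data and the attacked test data. The payoff $\mathbb E_\nu f-\alpha$ is affine in each argument, so the minimax theorem applies.

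If the value is below $\eta$, some $\nu$ gives part 2. Otherwise, some $(f,\alpha)$ satisfies
$$\mathbb E\big[\min_{\text{attacks}}f\big]\ge\alpha+\eta$$
for every pair in the family. Evaluate $f$ on $\lceil6/\eta^2\rceil$ independent blocks, and reject when the average is at least $\alpha+\eta/2$. By Hoeffding's inequality, the level and the robust type II error are at most $e^{-3}<0.05$. Theorem 3 now gives part 1. ∎

## C. Related Works

**Learned two-sample tests.** Liu et al. (2020) developed deep kernel tests, and Xu et al. (2022) introduced their adversarial training. Rank-one kernels correspond to the logit and witness tests of Cheng and Cloninger (2019) and Kübler et al. (2022). Gerber et al. (2023) proved minimax or near-minimax optimality of classifier tests for several distribution classes with clean data. Here the attacker responds to the learned function, and the benchmark is an arbitrary robust test.

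**Robust hypothesis tests.** Optimal or near-optimal rates under adversarial replacement are known for discrete identity testing (Acharya et al., 2021) and Gaussian mean testing (Canonne et al., 2023). Schrab and Kim (2025) obtain optimal kernel tests when separation is measured in the MMD of the given kernel. These works also allow corruption under the null, which we do not. For two known distributions, optimal transport characterizes the best adversarial classification risk (Bhagoji et al., 2019; Pydi and Jog, 2020). Theorem 1 instead compares two classes of procedures over arbitrary unknown distributions.

**Reductions from testing to learning.** Replacing one sample by another is the hybrid argument associated with Yao (1982). Vadhan (2017) and Kothari and Livni (2018) use such arguments to turn refutation into learning, with polynomial losses. A direct hybrid argument gives an advantage of order $1/n$, which alone would require order $n^2$ test points. Lemma 2 avoids this loss by also controlling the squared margins. Equation (8) is the Margulis–Russo formula. The proof of (9) follows the entropic proof of the level-one inequality by Impagliazzo et al. (2014). The martingale conversion in Appendix B.3 is adapted from Aden-Ali et al. (2023).

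**Robust classification and nonlocal games.** Tramèr (2022) converts a detector of individual adversarial examples into a classifier at half the radius. Our passage from one budget to two uses a similar triangle-inequality argument. Theorem 2 is related in spirit to the distinction between robust shattering and robust learnability studied by Montasser et al. (2022). Our game is inspired by the CHSH inequality (Clauser et al., 1969) and the no-signalling correlations of Popescu and Rohrlich (1994). In those correlations, a relation holds for each actual choice of inputs, although no fixed table of answers satisfies it for all inputs.
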